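# Cracked or Shattered: The Noise Levels at Which Statistical Complexity Stays Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical complexity, the entropy of the causal states of a process, is often estimated from noisy symbol sequences. Random substitutions are known to turn finitely many causal states into infinitely many, but this leaves open whether their entropy is finite. We ask at which substitution rates a given source keeps finite statistical complexity, and determine all possible answers. We first prove that the complexity of a noisy finite-state source is finite exactly when some observed word makes the past irrelevant to prediction, given the phase of the source. Otherwise every causal state has probability zero. We then show that, for sources with rational probabilities, the possible sets of rates are precisely the root sets of recursively enumerable families of integer polynomials, subject to one symmetry when the alphabet is binary. Every such set is realized by a Markov chain of finite order. In particular, one binary Markov chain has finite complexity exactly at the rational noise levels, and for another the question is undecidable.

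*Keywords:* computational mechanics, causal states, statistical complexity, hidden Markov model, Blackwell measure, undecidability

## 1. Introduction

Measurements are rarely free of errors, and any quantity used to describe a data source should be understood in their presence. One such quantity is the *statistical complexity* $C_\mu$, the amount of information about the past that an optimal predictor must store (Shalizi and Crutchfield, 2001). It is commonly estimated by reconstructing the causal states of the data, for instance with the CSSR algorithm (Shalizi and Shalizi, 2004), and computing their entropy.

Henter and Kleijn (2013) showed that this procedure is fragile. They gave a sufficient condition for a hidden Markov model (HMM) to have infinitely many causal states, and applied it to a two-state chain whose symbols are replaced at random with probability $\epsilon$. They warned that $C_\mu$ may then be infinite. It need not be, however, since a distribution on infinitely many states can have finite entropy. This suggests studying the set

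$$\mathcal F(X)=\{\epsilon\in(0,1): C_\mu(X^\epsilon)<\infty\},$$

where $X^\epsilon$ is the source $X$ observed at substitution rate $\epsilon$. Which sets can occur? One might expect an interval, since more noise means weaker dependence.

Our first result is a necessary and sufficient criterion for finite complexity. Either some finite observation screens off the past, and $C_\mu$ is finite, or the causal states have a continuous distribution. It follows that $\mathcal F(X)$ is countable or is the whole of $(0,1)$.

Our second and main result characterizes the sets $\mathcal F(X)$ over every alphabet. Apart from a symmetry of the binary channel, the only constraint is that they can be listed effectively as roots of polynomials. This remains true for finite-order Markov sources, all of which CSSR can learn when noise is absent. The rational numbers, the algebraic numbers and encodings of the halting problem all occur, already over two symbols.

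Section 2 fixes the setting, and Section 3 proves the criterion. Section 4 states and proves the characterization. Section 5 works out a three-symbol example, Section 6 compares the results with earlier work, and Section 7 concludes.

## 2. Background

### 2.1. Causal states and statistical complexity

Let $Y$ be a stationary process over $\mathcal A=\{1,\dots,k\}$, with $k\ge2$, and write $P(w)$ for the probability of the word $w$. We identify the causal state at time $t$ with the prediction it makes, namely the random function on words

$$\varphi_t(v)=\mathbb P\big(Y_{t+1}^{t+|v|}=v\mid Y_{-\infty}^t\big).$$

The statistical complexity is $C_\mu(Y)=H(\varphi_0)$. It is infinite if the distribution of $\varphi_0$ is not discrete.

Put $(\partial_w\varphi)(v)=\varphi(wv)$. By Bayes' rule, almost surely on the event that $w$ follows time $t$,

$$\varphi_{t+|w|}=\partial_w\varphi_t/\varphi_t(w).\tag{1}$$

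### 2.2. Noisy finite-state sources

A *finite-state source* $X$ is given by nonnegative $n\times n$ matrices $T_a$, $a\in\mathcal A$, whose sum $T$ is stochastic and irreducible. With $\pi$ the stationary row vector of $T$, the word $w=a_1\cdots a_m$ has probability $\pi T_w\mathbf 1$, where $T_w=T_{a_1}\cdots T_{a_m}$. This class includes the irreducible HMMs and the stationary, ergodic Markov chains of finite order. The source is *rational* if the entries of the $T_a$ are.

Let $p$ be the period of $T$. The *phase* $J\in\mathbb Z_p$ is the cyclic class of the hidden state at time $0$. It is constant when $p=1$.

A *positive channel* replaces each symbol $a$, independently, by $b$ with probability $K(a,b)\ge\kappa>0$. Its output $Y$ is the finite-state source with matrices

$$S_b=\sum_aK(a,b)T_a\ \ge\ \kappa T.\tag{2}$$

Random substitution at rate $\epsilon\in(0,1)$ is the positive channel that keeps a symbol with probability $\rho=1-\epsilon$ and otherwise draws a uniform one. Its output $X^\epsilon$ has

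$$S_b=\rho T_b+(1-\rho)T/k.\tag{3}$$

## 3. Finite and infinite complexity

### 3.1. A synchronization criterion

We say that a word $w$ *synchronizes* $Y$ if $Y_{-\infty}^0$ and $Y_{|w|+1}^\infty$ are independent given $J=0$ and $Y_1^{|w|}=w$.

This independence survives further conditioning on symbols next to either end of $w$. A synchronizing word can therefore be padded so that it starts at any prescribed phase and has length divisible by $p$. In particular, its existence does not depend on which class is labelled $0$.

**Theorem 1.** *Let $Y$ be the output of a positive channel fed by a finite-state source. If some word synchronizes $Y$, then $C_\mu(Y)<\infty$. Otherwise every causal state has probability zero, and $C_\mu(Y)=\infty$.*

The first statement is a standard renewal argument. The second excludes, among other things, a countable set of causal states with infinite entropy. No matrix is assumed to be invertible.

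*Proof.* Suppose first that $p=1$. Let $V$ be the span of the functions $P(u\,\cdot)$, as $u$ ranges over all words. Since $P(uv)=(\pi S_u)S_v\mathbf 1$, this space is finite-dimensional. By martingale convergence, $\varphi_0\in V$ almost surely. A word $w$ synchronizes exactly when

$$P(uwv)P(w)=P(uw)P(wv)\quad\text{for all }u,v,\tag{4}$$

that is, when $\partial_w$ has rank one on $V$.

Assume that $w$ synchronizes, and pad it to be nonempty. Let $L$ be the length of the shortest suffix of $Y_{-\infty}^0$ that begins with $w$. By (1), this suffix determines $\varphi_0$. By (2), $\mathbb P(L>m|w|)\le(1-\kappa^{|w|})^m$. Hence

$$C_\mu\le H(L)+\mathbb E[L]\log k<\infty.$$

For the converse we need two uniform estimates. Choose $j$ with $T^j\ge\frac12\mathbf 1\pi$, and put $c=\kappa^j/2$. Split a word as $w=w'w''$ with $|w'|=j$. For every distribution $\mu$ on the hidden states,

$$\mu S_w\mathbf 1\ge\kappa^j\mu T^jS_{w''}\mathbf 1\ge cP(w'')\ge cP(w).$$

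For shorter words, $\mu S_w\mathbf 1\ge\kappa^j\ge cP(w)$. Thus $\varphi_0(w)\ge cP(w)$, and every event $B$ determined by $Y_{-\infty}^0$ satisfies

$$\mathbb P\big(B\mid Y_1^{|w|}=w\big)\ge c\,\mathbb P(B)\quad\text{for all }w.\tag{5}$$

Next, no nonzero linear functional $\psi$ on $V$ vanishes at $\varphi_0$ almost surely. Indeed, the spanning function $P(u\,\cdot)$ is the integral of $\varphi_0$ over the histories ending in $u$. The continuous function $\psi\mapsto\mathbb E\min(1,|\psi(\varphi_0)|)$ therefore has a positive minimum $\beta$ on the unit sphere of the dual space. Consequently

$$\mathbb P(\varphi_0\notin V')\ge\beta\quad\text{for every proper subspace }V'\subset V.\tag{6}$$

Now suppose that $\mathbb P(\varphi_0=\varphi_*)>0$ for some $\varphi_*$. By Lévy's zero–one law and stationarity, there is a word $w$ with

$$\mathbb P\big(\varphi_{|w|}\ne\varphi_*\mid Y_1^{|w|}=w\big)<c\beta.$$

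Put $V'=\{\varphi\in V:\partial_w\varphi\in\mathbb R\varphi_*\}$. Equations (1) and (5) give $\mathbb P(\varphi_0\notin V')<\beta$, so $V'=V$ by (6). Hence $\partial_w$ has rank one, and $w$ synchronizes.

For general $p$, let $\mathbb P_j$ be the law of $Y$ given $J=j$. Under $\mathbb P_j$, consecutive groups of $p$ symbols form an aperiodic finite-state source observed through a positive channel. These grouped processes are ergodic, so word frequencies in the past identify the law $\mathbb P_J$ almost surely. The causal state of $Y$ therefore equals the one computed under $\mathbb P_J$, and its distribution is the average of the $p$ causal-state distributions of the grouped processes.

By padding, all the grouped processes have a synchronizing word if $Y$ has one, and none does otherwise. In the first case we average finitely many distributions of finite entropy. In the second we average distributions without atoms. □

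### 3.2. Dependence on the noise level

Theorem 1 makes membership in $\mathcal F(X)$ an algebraic matter. The convenient variable is

$$\tau=\begin{cases}(1-\epsilon)^2,&k=2,\\ 1-\epsilon,&k\ge3.\end{cases}\tag{7}$$

**Proposition 1.** *For every finite-state source $X$ there is a sequence of polynomials such that $\epsilon\in\mathcal F(X)$ if and only if one of them vanishes at $\tau$. In particular, $\mathcal F(X)$ is countable or equals $(0,1)$. If $X$ is rational, the sequence can be taken computable, with integer coefficients.*

*Proof.* Let $\pi_0$ be $\pi$ conditioned on class $0$, and put $P_0(w)=\pi_0S_w\mathbf 1$. By (3), this is a polynomial in $\rho$. Consider only words whose lengths are multiples of $p$. Then $w$ synchronizes exactly when

$$P_0(uwv)P_0(w)-P_0(uw)P_0(wv)=0\quad\text{for all }u,v.$$

The left side is bilinear in $\pi_0S_u$ and $S_v\mathbf 1$. For fixed $\rho$, the spans of these vectors over words of length at most $mp$ increase strictly with $m$ until they stabilize. It therefore suffices to take $|u|,|v|\le np$.

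Let $q_w(\rho)$ be the sum of the squares of these finitely many expressions. By Theorem 1, $\epsilon\in\mathcal F(X)$ if and only if some $q_w(\rho)$ vanishes. For a rational source, $q_w$ is computable and its denominators can be cleared.

When $k=2$, replacing $\rho$ by $-\rho$ in (3) exchanges $S_1$ and $S_2$. Hence $q_w(-\rho)=q_{\bar w}(\rho)$, where $\bar w$ is the complementary word. We may thus use the even polynomials $q_wq_{\bar w}$, which are polynomials in $\tau$. □

## 4. Prescribing the noise levels

We now show that Proposition 1 is the only restriction. Recall that a set is *recursively enumerable* if some algorithm lists its members.

**Theorem 2.** *Fix $k\ge2$ and define $\tau$ by (7). For a set $\mathcal E\subseteq(0,1)$, the following are equivalent:*

1. *$\mathcal E=\mathcal F(X)$ for a rational finite-state source $X$ over $k$ symbols.*
2. *$\mathcal E=\mathcal F(X)$ for a stationary, ergodic Markov chain $X$ of finite order over $k$ symbols, with rational transition probabilities.*
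3. *There is a recursively enumerable set $\mathcal Q$ of integer polynomials such that*
$$\mathcal E=\{\epsilon\in(0,1):q(\tau)=0\text{ for some }q\in\mathcal Q\}.$$

The zero polynomial is allowed, and gives $\mathcal E=(0,1)$. Three other choices show the range of the theorem.

**Corollary 1.** *For each of the following properties, there is a binary Markov chain $X$ of finite order that has it:*

1. *$C_\mu(X^\epsilon)$ is finite if and only if $\epsilon$ is rational.*
2. *$C_\mu(X^\epsilon)$ is finite if and only if $\epsilon$ is algebraic.*
3. *No algorithm decides, given an integer $m\ge2$, whether $C_\mu(X^{1/m})$ is finite.*

*Proof.* For the first, take the polynomials $b^2\tau-a^2$ with integers $0<a<b$. For the second, take all nonzero integer polynomials. For the third, take $m^2\tau-(m-1)^2$ with $m$ in a recursively enumerable, undecidable subset of $\{2,3,\dots\}$. □

In Theorem 2, statement 2 clearly implies 1, and 1 implies 3 by Proposition 1. The rest of this section proves that 3 implies 2.

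We will make the predictor of the noisy process run a program whose instructions are the observed symbols. There are two obstacles. First, the clean source has bounded memory, so the program's data must be carried by the uncertainty that the noise creates. Second, every word can be observed, including words that spell no valid program, and these must not synchronize by accident at any real $\epsilon$.

Vectors are rows unless stated otherwise, and $\|\cdot\|$ is the maximum norm.

### 4.1. Finding roots with matrix products

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970; Davis, 1973). It states that for every recursively enumerable $\mathcal M\subseteq\mathbb N$ there is an integer polynomial $\Delta$ such that $m\in\mathcal M$ if and only if $\Delta(m,m_1,\dots,m_\nu)=0$ for some $m_1,\dots,m_\nu\in\mathbb N$.

**Lemma 1.** *Given $\mathcal Q$, there are rational square matrices $U_i,W_i$ for $1\le i<r$, a rational row $\xi_0$ and a rational column $\zeta$ with the following property. A number $\tau\in(0,1)$ is a root of a member of $\mathcal Q$ if and only if $\xi\zeta=0$ for some vector*

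$$\xi=\xi_0(U_{i_1}+\tau W_{i_1})\cdots(U_{i_j}+\tau W_{i_j}),\qquad j\ge0.\tag{8}$$

*Moreover, $\|\xi_0\|\le1$, and every row $x$ satisfies $\|x(U_i+\tau W_i)\|\le\|x\|$ and $|x\zeta|\le\|x\|$.*

*Proof.* Start three registers at $h=1$, $q=0$ and $m=0$. Allow the four instructions

$$h\leftarrow1,\qquad h\leftarrow\tau h,\qquad q\leftarrow q+h,\qquad q\leftarrow q-h,$$

where the $i$th also performs $m\leftarrow5m+i$. The base-5 digits of $m$ record the instructions used. Thus $q=q_m(\tau)$ for an integer polynomial $q_m$ computable from $m$. Every integer polynomial arises in this way, and $|q|\le m$ throughout.

The attainable $m$ with $q_m\in\mathcal Q$ form a recursively enumerable set. Let $\Delta$ represent it. Add registers $m_1,\dots,m_\nu$, initially zero, and one instruction incrementing each. Since $|q|\le m$, the quantity

$$q+(m+1)\Delta(m,m_1,\dots,m_\nu)^2\tag{9}$$

vanishes exactly when $\Delta=0$ and $q=0$. Some program therefore makes (9) vanish if and only if $\tau$ is a root of a member of $\mathcal Q$.

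Let $\xi$ list $h$, $q$, and all monomials in $m,m_1,\dots,m_\nu$ up to the degree of $(m+1)\Delta^2$, including the constant $1$. Each instruction acts linearly on $\xi$, by a matrix that is affine in $\tau$, and (9) is a linear functional of $\xi$. Multiplying the vectors and matrices by small positive rationals gives the norm bounds without changing which products vanish. □

### 4.2. Cells

Let $Z$ be a uniformly random word and let $y$ be its noisy observation. For a function $f$ of $Z$, write $\widehat f(y)=\mathbb E[f(Z)\mid y]$. Given $y$, the symbols of $Z$ are independent. Each is copied from $y$ with probability $\rho$ and is uniform otherwise.

Two rules follow. If $f$ is a mean-zero function of one symbol, then $\widehat f=\rho f$. If $f_1$ and $f_2$ depend on disjoint positions, then $\widehat{f_1f_2}=\widehat f_1\widehat f_2$.

Our source is assembled from *cells*, each carrying four rational mean-zero functions $g,\sigma,f,\omega$.

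- For $k=2$, a cell is a pair of symbols, written $x,x'\in\{\pm1\}$. Put $g=x+x'$, $\sigma=x-x'$, $f=g/2$ and $\omega=-xx'$. Let $\lambda=1-\rho^2$ and $\alpha=0$.
- For $k\ge3$, a cell is one symbol. Choose mean-zero functions $g$ and $\sigma$ that vanish exactly at symbol $1$ and symbol $2$, respectively. Put $f=g/\mathbb E[g^2]$. Let $\omega$ equal $1$ at symbol $1$ and $-1/(k-1)$ elsewhere. Let $\lambda=1-\rho$ and $\alpha=fg$.

An observed cell is *quiet* if $g(y)=0$. In both cases, $g$ and $\sigma$ each have a zero but have none in common, and $\widehat g=\rho g$ and $\widehat\sigma=\rho\sigma$. Also $|\widehat\omega|\le1$, with $\widehat\omega=\tau$ on quiet cells. Finally,

$$\operatorname{Cov}(f,g\mid y)=\lambda\big(1+\rho\alpha(y)\big),\qquad \operatorname{Cov}(\omega,g\mid y)=-\frac{\lambda\rho\,g(y)}{k-1},\tag{10}$$

where $\alpha\ge0$, and $\alpha=0$ on quiet cells.

For $k=2$, (10) follows from $x^2=x'^2=1$. For $k\ge3$, it follows from $\omega g=-g/(k-1)$ and the identity

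$$\operatorname{Cov}(f_1,f_2\mid y)=(1-\rho)\big(\mathbb E[f_1f_2]+\rho f_1(y)f_2(y)\big),\tag{11}$$

which holds for mean-zero functions of one symbol.

We also fix a rational mean-zero function $\chi$ of one symbol with $0<|\chi|\le1$.

### 4.3. The source

We work with vectors $D=(D_0,\dots,D_d)$. Coordinate $0$ is an *alarm*, coordinate $1$ is a reference of known size, and $D_{\rm reg}=(D_2,\dots,D_d)$ holds the vector $\xi$ of Lemma 1. Put

$$e_0=(1,0,\dots,0),\qquad D^*=(0,1,\xi_0).$$

A *block* consists of relay cells $z_0,\dots,z_d$, control cells $z'_0,\dots,z'_r$, and two further symbols $b,b'$. Let $\ell$ be its length in symbols. We write $y_i$ and $y'_i$ for the observed cells. All constants chosen below are rational and independent of $\epsilon$.

**The relay.** Define mean-zero vector functions $F$ and $G^\circ$ of the relay cells by

$$G^\circ_0=\sum_{i=0}^dg(z_i),\qquad G^\circ_j=g(z_j)\quad(j\ge1),$$

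$$F_0=f(z_0),\qquad F_1=f(z_1)-f(z_0)+\sum_{i=0}^dc_i\omega(z_i),\qquad F_j=f(z_j)-f(z_0)\quad(j\ge2).$$

By (10),

$$\big[\operatorname{Cov}(F_i,G^\circ_j\mid y)\big]_{ij}=\lambda\big(I+\rho E(y)\big),\tag{12}$$

where $E(y)$ does not depend on $\rho$ and vanishes when all relay cells are quiet. In particular, the components of $F$ are linearly independent. Column $0$ of $E$ is given by

$$E_{00}=\alpha(y_0)\ge0,\qquad E_{10}=\alpha(y_1)-\alpha(y_0)-\frac{\sum_ic_ig(y_i)}{k-1},\qquad E_{j0}=\alpha(y_j)-\alpha(y_0)\quad(j\ge2).$$

Choose the $c_i$ outside finitely many hyperplanes, so that $\sum_ic_ig(y_i)\ne0$ unless all relay cells are quiet. Then scale them up until

$$|E_{10}|\ge1+\sum_{j\ge2}|E_{j0}|\quad\text{whenever some relay cell is not quiet.}\tag{13}$$

**The damper.** Choose $R\ge1$ such that $\|D(I+\rho E(y))\|\le R\|D\|$ for all $D$, $y$ and $\rho\in(0,1)$. Put

$$\gamma=\frac1{4R},\qquad\eta=\frac\gamma{4R},\qquad\Gamma=\operatorname{diag}\big(1,\eta\chi(b),\dots,\eta\chi(b)\big).$$

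We call $D$ *alarmed* if $D_0\ne0$ and $|D_j|\le\gamma|D_0|$ for all $j\ge1$.

**The control.** For $i<r$, let $A_i=\operatorname{diag}(1,1,U_i)$ and $B_i=\operatorname{diag}(0,0,W_i)$. Instruction $r$ is the *test*, with $B_r=0$ and

$$DA_r=(D_0+D_{\rm reg}\zeta)\,D^*.$$

One more matrix raises the alarm: $DA_*=(D_0+D_1)e_0$.

For $S\subseteq\{1,\dots,r\}$, define

$$g_S=\prod_{i\in S}g(z'_i)\prod_{i\in\{1,\dots,r\}\setminus S}\sigma(z'_i),\qquad s_i=\chi(b')g_{\{i\}}.$$

Let $s_*$ be a linear combination of the functions $\chi(b')g_S$ with $|S|\ne1$ and the functions $g(z'_0)g_{\{i\}}$. By again avoiding finitely many hyperplanes, we make $s_*$ vanish only where all these functions do.

Note that $g_S(y)\ne0$ exactly when

$$\{i\ge1:\sigma(y'_i)=0\}\subseteq S\subseteq\{i\ge1:g(y'_i)\ne0\},$$

and that the left set is always contained in the right one. Hence $s_*(y)=0$ exactly when both sets equal one singleton $\{i\}$ and $y'_0$ is quiet. We then say that $y$ *selects* $i$. In that case $s_i(y)$ is the only nonzero value among $s_1(y),\dots,s_r(y)$. Every $i$ can be selected.

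Define

$$\Psi=\sum_{i=1}^rs_i\big(A_i+\omega(z'_0)B_i\big)+Ns_*A_*.$$

The rules of Section 4.2 give

$$\widehat\Psi=\rho^{r+1}\Big[\sum_{i=1}^rs_i(y)\big(A_i+\widehat\omega(y'_0)B_i\big)+Ns_*(y)A_*\Big].\tag{14}$$

If $y$ selects $i$, this is a nonzero multiple of $A_i+\tau B_i$. The sum over $i$ in (14) is bounded uniformly in $\rho$, and $s_*$ takes finitely many values. We can therefore fix $N$ so large that

$$s_*(y)\ne0\ \text{ and }\ |D_0+D_1|\ge\tfrac12\|D\|>0\quad\Longrightarrow\quad D\widehat\Psi\text{ is alarmed.}\tag{15}$$

**The chain.** Put $G=\delta\,G^\circ\Gamma\Psi$, which has mean zero, and let

$$\Theta=\{\theta:\|\theta\|\le\max_z\|G(z)\|\}.$$

Take $\delta>0$ so small that, for all $\theta\in\Theta$, all blocks $z$ and all $D$,

$$|\theta\cdot F(z)|\le\tfrac12,\qquad 2\,|D\cdot F(z)|\,\|\theta\|\le\gamma\|D\|.\tag{16}$$

The same bounds then hold with $\widehat F$ in place of $F$. Let $(Z_m)$ be the stationary Markov chain on blocks with

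$$\mathbb P(Z_{m+1}=\tilde z\mid Z_m=z)=k^{-\ell}\big(1+G(z)\cdot F(\tilde z)\big).\tag{17}$$

This transition matrix is positive, rational and doubly stochastic.

To obtain $X$, write out the blocks with the marker $2\,1^{\ell+1}\,2$ before each one, and choose the time origin uniformly within a period. This is a rational finite-state source of period $p=2\ell+3$. A run of $\ell+1$ ones occurs only inside a marker. The last $2p$ symbols therefore reveal the phase, the last complete block and the current partial block. Hence $X$ is an ergodic Markov chain of order at most $2p$.

Given the phase, the noisy markers are independent of one another and of everything else. So $X^\epsilon$ has a synchronizing word if and only if the noisy block process has one.

### 4.4. Which words synchronize

Suppose that, given the observations so far, the next clean block has law $k^{-\ell}(1+\theta\cdot F)$ with $\theta\in\Theta$. Before any observation, this holds with $\theta=0$. After that block is observed as $y$, (17) shows that the following block has a law of the same form. Its parameter $\theta'$ is the posterior mean of $G$, and so lies in $\Theta$. Explicitly,

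$$(1,\theta)M(y)=(1+\theta\cdot\widehat F)\,(1,\theta'),\qquad M(y)=\begin{bmatrix}1&\widehat G\\ \widehat F^{T}&\widehat F^{T}\widehat G+C\end{bmatrix},\tag{18}$$

where $C=[\operatorname{Cov}(F_i,G_j\mid y)]_{ij}$. The relay, damper and control use disjoint symbols, so

$$\widehat G=\delta\rho\,G^\circ(y)\,\widehat\Gamma\widehat\Psi,\qquad C=\delta\lambda\,(I+\rho E)\,\widehat\Gamma\widehat\Psi.\tag{19}$$

The probability of $m$ observed blocks is $k^{-\ell m}$ times the upper left entry of the product of their matrices.

We follow two-dimensional subspaces under these matrices. A plane is *clean* if it is spanned by $(1,0)$ and $(0,D)$, where $D=(0,1,\xi)$ and $\xi$ has the form (8). It is *alarmed* if it is spanned by $(1,\theta)$ and $(0,D)$, where $\theta\in\Theta$ and $D$ is alarmed.

**Lemma 2.** *Suppose that $\tau$ is not a root of any member of $\mathcal Q$. Then, for every observed block $y$, the matrix $M(y)$ maps each clean or alarmed plane onto a clean or alarmed plane.*

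*Proof.* Let $(1,\theta)$ and $(0,D)$ span the plane, with $\theta=0$ in the clean case. Put

$$a=\frac{D\cdot\widehat F}{1+\theta\cdot\widehat F}.$$

By (18), $M(y)$ sends $(0,D)-a(1,\theta)$ to $(0,(D-a\theta)C)$. By (19), the image is therefore spanned by $(1,\theta')$ and $(0,D'\widehat\Psi)$, where

$$D'=(D-a\theta)(I+\rho E)\widehat\Gamma.$$

We first examine $D'$. Recall that $\widehat\Gamma$ fixes coordinate $0$ and multiplies the others by a common nonzero factor of modulus at most $\eta\rho$.

*(a) The plane is clean and all relay cells are quiet.* Then $E=0$, and $D'$ is a nonzero multiple of $D$. Also $\theta'=\widehat G=0$.

*(b) The plane is clean and some relay cell is not quiet.* Since $D=(0,1,\xi)$ with $\|\xi\|\le1$, (13) gives $|D'_0|\ge\rho$. The other coordinates have modulus at most $\eta\rho R\le\gamma\rho$. Thus $D'$ is alarmed.

*(c) The plane is alarmed.* Normalize $D_0=1$. By (16), $\|a\theta\|\le\gamma$, so $\|D-a\theta-e_0\|\le2\gamma$. Hence

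$$D'_0\ge1+\rho E_{00}-2\gamma R\ge\tfrac12,\qquad |D'_j|\le2\eta R=\gamma/2\quad(j\ge1).$$

Again $D'$ is alarmed.

Now apply the control. In all three cases $|D'_0+D'_1|\ge\frac12\|D'\|>0$. If $y$ selects no instruction, the image is alarmed by (15).

If $y$ selects $i<r$, then $\widehat\Psi$ is a nonzero multiple of $\operatorname{diag}(1,1,U_i+\tau W_i)$. In case (a) the image is clean. In cases (b) and (c) it is alarmed, by the norm bound in Lemma 1.

If $y$ selects the test, the range of $\widehat\Psi$ is $\mathbb RD^*$, so $\theta'\in\mathbb RD^*$ by (18) and (19). Moreover $D'_0+D'_{\rm reg}\zeta\ne0$. In case (a), this holds because $\xi\zeta\ne0$ by Lemma 1. In the other cases, it holds because $|D'_{\rm reg}\zeta|\le\gamma|D'_0|$. The image is thus the clean plane spanned by $(1,0)$ and $(0,D^*)$. □

*Proof of Theorem 2, 3 ⇒ 2.* By Theorem 1, it suffices to show that the noisy block process has a synchronizing word exactly when $\tau$ is a root of a member of $\mathcal Q$.

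Suppose that $\tau$ is such a root, and take $i_1,\dots,i_j$ from Lemma 1. Consider blocks with quiet relay cells that select

$$r,\ i_1,\ \dots,\ i_j,\ r$$

in turn. Each has $\widehat G=0$, so its matrix (18) is block triangular with diagonal blocks $1$ and $C$. The first $C$ maps everything into $\mathbb RD^*$. The middle ones take $D^*$ to a multiple of $(0,1,\xi)$ with $\xi\zeta=0$, and the last sends this vector to zero. The product of the matrices $M$ thus has rank one. Equation (4) follows, so this word synchronizes.

Suppose instead that $\tau$ is not a root. Let $y^\flat$ select the test and have quiet relay cells. Let $y^\sharp$ be the same block, except that relay cell $0$ is not quiet. Starting from $\theta=0$, (19) shows that $y^\flat$ leads to $\theta'=0$, while $y^\sharp$ leads to a nonzero multiple of $D^*$. The two vectors $(1,\theta')$ span a clean plane.

By Lemma 2, these vectors remain linearly independent after any further word $w$ of blocks. The observations $y^\flat w$ and $y^\sharp w$ therefore give different values of $\theta$. The components of $F$ are linearly independent and the substitution matrix is invertible, so they also give different laws for the next observed block. Hence $w$ does not synchronize. □

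The same proof describes sources with arbitrary real probabilities. Their sets $\mathcal F(X)$ are exactly those defined by $q(\tau,a_1,\dots,a_j)=0$ for some $q\in\mathcal Q$, where $a_1,\dots,a_j\in[0,1]$ are fixed and $\mathcal Q$ is a recursively enumerable set of integer polynomials in $j+1$ variables. In Proposition 1, take the entries of $\pi_0$ and of the matrices $T_a$ as the parameters. In Lemma 1, add the instructions $h\leftarrow a_ih$ and enlarge the base in which $m$ is recorded.

## 5. A practical example

The chains of Section 4 are very large, but exceptional noise levels also occur in small models. Consider the first-order chain on three symbols with transition matrix

$$\frac1{12}\begin{bmatrix}6&2&4\\5&3&4\\1&7&4\end{bmatrix}.$$

This has the form (17), with blocks of one symbol and the scalar functions

$$F=(1,-1,0),\qquad G=\tfrac14(2,1,-3).$$

By (11), the $2\times2$ matrices (18) for the symbols $1,2,3$ have determinants

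$$\frac{(1-\rho)(1+6\rho)}{12},\qquad\frac{(1-\rho)(1-3\rho)}{12},\qquad\frac{1-\rho}{12}.$$

If $\rho\ne1/3$, all three are invertible. Different first observations $y$ give different values $\theta=\rho G(y)$, and no continuation merges them. By Theorem 1, every causal state has probability zero.

If $\rho=1/3$, the symbol $2$ synchronizes and resets $\theta$ to $1/12$. The symbol $3$ acts by $\theta\mapsto\theta/18-1/4$, so the suffixes $2,23,233,\dots$ lead to distinct states of positive probability. There are thus infinitely many causal states, but their entropy is finite.

For this source, therefore, $\mathcal F(X)=\{2/3\}$. Knowing only that the causal states are infinite in number would not single out this level.

## 6. Related approaches

The distribution of the predictive state of an HMM goes back to Blackwell (1957), as does the observation that a symbol revealing the hidden state makes it discrete. Synchronizing words appear as memory words in Morvai and Weiss (2007), and Travers and Crutchfield (2011) study them for finite causal-state machines.

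Han and Marcus (2007) proved that the Blackwell measure has no atoms for a non-degenerate binary first-order chain with positive transitions under binary symmetric noise. This is the closest result we know to Theorem 1, which decides between atoms and no atoms for every finite-state source and positive channel. Estimate (6) plays a role similar to Furstenberg's lemma on stationary measures and proper subspaces in the theory of invertible random matrices. Kochman and Reeds (2006) and Chigansky and van Handel (2010) relate unique ergodicity of the filter to rank-one *limits* of normalized matrix products. Here the issue is whether rank one is attained exactly.

The criterion of Henter and Kleijn (2013) is sufficient for the causal states to be infinite in number, and does not determine their entropy. Marzen and Crutchfield (2017) and Jurgens and Crutchfield (2021) treat divergent $C_\mu$ as the typical situation and measure its rate by a dimension. Theorem 2 describes exactly the exceptions that can occur as the substitution rate varies. We know of no earlier description of these sets, or of an earlier example in which the set and its complement are both dense.

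Béal et al. (2026) show that a hidden Markov measure of linear dimension $n$, if it is Markov at all, has order at most $\binom n2$. For aperiodic rational models it is thus decidable whether *all* long words synchronize. Our construction shows that it is undecidable whether *some* word does, already for the aperiodic block chain (17) observed through substitutions.

The undecidability of matrix mortality is due to Paterson (1970). Encoding Diophantine equations in matrix products is also an established technique (Salomaa and Soittola, 1978; Bell et al., 2008), and Lemma 1 adapts it. The additional work lies in Sections 4.2–4.4. There the parameter enters only through the noise, the clean source has finite memory, and unintended cancellations are excluded at all real noise levels at once.

## 7. Conclusions

A finite-state source observed through a positive channel has finite statistical complexity exactly when some word synchronizes it. Otherwise its causal states have a continuous distribution. Under random substitutions, the levels of the first kind can form the root set of any recursively enumerable family of polynomials in the variable (7), and for rational sources no other set occurs. Finiteness of $C_\mu$ can therefore depend on the arithmetic of the noise level, even when the clean data come from a binary Markov chain.

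The chains constructed here are periodic. If a whole block is regarded as one vector-valued symbol, with substitutions acting on its components, the same sets are realized by first-order chains with strictly positive transition matrices. We have not determined whether aperiodic chains realize them all over a fixed alphabet under ordinary substitutions.
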